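# Arbitrarily Small Channel Variations Rule Out Acceleration in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The epigraph form of minmax federated learning gives the agents penalties with a common minimizer, so unknown positive channel coefficients cannot move the solution. We ask whether they can slow down its computation. For smooth convex penalties and a constant unknown channel, momentum gives error $O(1/T^2)$ after $T$ iterations. We prove that if the coefficients may vary within $[1,1+\delta]$, for any fixed $\delta>0$, no deterministic processing of the superimposed gradients improves on $1/T$ by more than a polylogarithmic factor. This holds even if the coefficients are disclosed after every iteration. A polynomial improvement is possible exactly when $\delta$ is polynomially small in $T$. As a consequence, time division can be almost quadratically faster than over-the-air gradient aggregation.

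## I. INTRODUCTION

Consider $N$ agents with private convex losses $g_1,\dots,g_N$, and a central unit that seeks a fair model by solving
$$\alpha^*=\min_{\theta\in\Theta}\max_{i}g_i(\theta).\tag{1}$$
In the FedFAir algorithm of Oksuz, Molinari, Sprekeler and Raisch [1], each agent penalizes the excess of its loss over a common level. The agents transmit their gradient steps simultaneously, and the wireless channel adds them with unknown, time-varying positive coefficients. Almost sure convergence is proved in [1], without a rate. One iteration is counted there as $N/3$ times faster than an iteration with time division multiple access (TDMA).

At the level $\alpha^*$, all penalties vanish at a solution of (1). The channel therefore presents a different objective in each iteration, but these objectives share their minimizers. If the coefficients vary by one percent, the objectives also agree everywhere to one percent. Can the central unit then use Nesterov's acceleration [2], as it could with TDMA?

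The known obstructions to acceleration do not settle this. Devolder, Glineur and Nesterov [3] treat additive errors, which persist at the solution. Lower bounds for time-varying networks [4], [5] delete and insert edges. Lower bounds for losses with a common minimizer [6], [7] concern stochastic oracles; those in [7] mask entire losses at random or return vectors that are not gradients of fixed losses. The closest line of work studies gradients with small relative error [8]. There, Vasin and Gasnikov [9] use quadratics to exclude the fully accelerated rate for linear-span methods. Their error may point in any direction, whereas a channel can only rescale the gradients of $N$ fixed convex functions.

We show that rescaling within any fixed tolerance lowers the optimal exponent from $2$ all the way to $1$. The proof uses the classical scheme of revealing one coordinate per iteration [10], [11]. The new ingredient is a hierarchy of agents in which a small change of the coefficients at one level cancels exactly the information that would escape from that level and the one above it.

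Section II specifies the model, and Section III gives a momentum algorithm that serves as a benchmark. Section IV proves the lower and upper bounds. Section V makes the comparison with TDMA, and Section VI lists what remains open.

## II. PROBLEM SETUP

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, $a_+=\max\{a,0\}$, and $\mathbf P_\Theta$ for the projection onto $\Theta=\{\theta\in\mathbb R^m:\|\theta\|\le R\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For differentiable convex $f$, this is equivalent to $f(x+\xi)\le f(x)+\nabla f(x)^T\xi+\frac L2\|\xi\|^2$ for all $x,\xi$.

### A. Minmax Reformulation

We grant the agents the optimal level $\alpha^*$. Agent $i$ uses the penalty
$$f_i(\theta)=(g_i(\theta)-\alpha^*)_+\qquad\text{or}\qquad f_i(\theta)=\tfrac12(g_i(\theta)-\alpha^*)_+^2.\tag{2}$$
The first is the penalty of [1]. It is smooth for smooth nonnegative losses that one model fits exactly. The second is its usual smoothing, and it is smooth for affine losses, for example. In both cases, the solutions of (1) are the zeros in $\Theta$ of
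$$F=\frac1N\sum_{i=1}^Nf_i,\qquad\text{and}\qquad F\le\max_if_i\le NF.\tag{3}$$

### B. Over-the-Air Communication Model

At time $k=0,\dots,T-1$, the central unit broadcasts $\theta(k)\in\mathbb R^m$. Every agent transmits its gradient, and the central unit receives
$$s(k)=\sum_{i=1}^N\lambda_i(k)\nabla f_i(\theta(k)).\tag{4}$$
After $T$ iterations it outputs $\hat\theta$.

A *central unit* is any deterministic rule for choosing the broadcasts and the output from past observations. Its memory and computation are unlimited, and its broadcasts need not lie in the span of the received vectors.

For the lower bound, we also give it every $\lambda_i(k)$ and every value $f_i(\theta(k))$ after iteration $k$. From these it can recompute the three signals of FedFAir at level $\alpha^*$ with equal penalty weights.

## III. A CAPPED MOMENTUM ALGORITHM

Algorithm 1 is a standard form of Nesterov's method [12], with the momentum capped according to the channel tolerance $\delta$. It uses only (4).

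**Algorithm 1.** Set $y(0)=z(0)=0$ and $\gamma_k=1+\min\{k/8,\,1/(4\delta)\}$. For $k=0,\dots,T-1$:

1. Broadcast $\theta(k)=(1-\gamma_k^{-1})y(k)+\gamma_k^{-1}z(k)$ and receive $s(k)$.
2. Set $z(k+1)=\mathbf P_\Theta\big(z(k)-\gamma_ks(k)/(2LN)\big)$.
3. Set $y(k+1)=(1-\gamma_k^{-1})y(k)+\gamma_k^{-1}z(k+1)$.

Output $\hat\theta=\sum_k\gamma_ky(k+1)\big/\sum_k\gamma_k$.

Both of our bounds concern the following class of problems.

**Assumption 1.** Each $f_i:\mathbb R^m\to[0,\infty)$ is convex and $L$-smooth, and some $\theta^*\in\Theta$ satisfies $f_i(\theta^*)=0$ for all $i$.

**Assumption 2.** For a known $\delta\in(0,1]$, we have $1\le\lambda_i(k)\le1+\delta$ for all $i$ and $k$.

## IV. CONVERGENCE PROPERTIES

Three elementary lemmas prepare the lower bound. The first provides a smooth substitute for the $\ell_1$ norm.

**Lemma 1.** For $d\in\mathbb R^r$, let $\nu(d)^2=\min_v\{\|v\|_1^2+r\|d-v\|^2\}$. Then $\nu$ is a norm and $\nu(d)\le\|d\|_1\le\sqrt2\,\nu(d)$. The function $\nu^2/2$ is $r$-smooth. Its gradient $q$ satisfies $|q_c(d)|\le\nu(d)$ for each coordinate $c$, and $q_c(d)=0$ whenever $d_c=0$.

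*Proof.* The function $\nu$ is the quotient of the norm $(\|v\|_1^2+r\|v'\|^2)^{1/2}$ under the map $(v,v')\mapsto v+v'$. Taking $v=d$ gives the first inequality. The second follows from $\|d\|_1\le\|v\|_1+\sqrt r\|d-v\|$.

The function $\nu^2/2$ is the Moreau envelope of $\|\cdot\|_1^2/2$ with parameter $1/r$, so it is $r$-smooth. Finally, $\nu$ is $1$-Lipschitz and even in each coordinate, which gives the two claims on $q$. ∎

**Lemma 2.** Let $\rho$ be a seminorm on a Euclidean space such that $\rho^2/2$ is $\beta$-smooth. Let $\zeta$ be linear with $|\zeta|\le a\rho$, where $a\ge1$. Then $\phi=\frac12(\rho+\zeta)_+^2$ is convex and $8a^2\beta$-smooth. Its gradient is $\omega G$, where
$$\omega=(1+\zeta/\rho)_+,\qquad G=\nabla(\rho^2/2)+\rho\nabla\zeta,$$
and we set $\omega=1$ where $\rho=0$.

*Proof.* The function $\phi$ is a nondecreasing convex function of a convex function, so it is convex. The gradient formula is the chain rule where $\rho>0$. Where $\rho=0$, both sides vanish, because $0\le\phi\le(1+a)^2\rho^2/2$.

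Since $\rho\le\sqrt\beta\|\cdot\|$, the map $G$ is $(1+a)\beta$-Lipschitz and $\|G\|\le(1+a)\sqrt\beta\rho$. Also $\omega\le1+a$. If $\rho(x)\ge\rho(x')>0$, then
$$|\omega(x)-\omega(x')|\le\frac{|\zeta(x-x')|+a|\rho(x)-\rho(x')|}{\rho(x)}\le\frac{2a\sqrt\beta\,\|x-x'\|}{\rho(x)}.$$
Hence
$$\begin{aligned}\|\nabla\phi(x)-\nabla\phi(x')\|&\le\omega(x)\|G(x)-G(x')\|+|\omega(x)-\omega(x')|\,\|G(x')\|\\&\le\big((1+a)^2+2a(1+a)\big)\beta\|x-x'\|\le8a^2\beta\|x-x'\|.\end{aligned}$$
If $\rho(x')=0$, then $G(x')=0$ and the same bound holds. ∎

The third lemma describes which vectors a small change of coefficients can produce.

**Lemma 3.** On a finite probability space, let $\sigma$ be a vector of unbiased, four-wise independent signs. Let $Y$ be a random vector with $\mathbb E|\xi^T(Y-\sigma)|\le\epsilon\|\xi\|$ for all $\xi$. If $0<\delta\le1$ and $\|b\|\le\delta/4-2\epsilon$, then some random variable $\lambda$ with values in $[1,1+\delta]$ satisfies $\mathbb E[\lambda Y]=b$.

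*Proof.* The attainable vectors $\mathbb E[\lambda Y]$ form a compact convex set with support function $h(\xi)=\mathbb E[\xi^TY+\delta(\xi^TY)_+]$. Let $\|\xi\|=1$ and $Z=\xi^T\sigma$. Then $\mathbb EZ=0$, $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$, so Hölder's inequality gives $\mathbb E|Z|\ge1/\sqrt3$. The map $t\mapsto t+\delta t_+$ is $2$-Lipschitz, and therefore
$$h(\xi)\ge\tfrac\delta2\mathbb E|Z|-2\epsilon\ge\delta/4-2\epsilon\ge\xi^Tb.$$
Thus no hyperplane strictly separates $b$ from the set. ∎

The following theorem is our main result.

**Theorem 1.** Let $0<\delta\le1$, $T\ge1$ and $m\ge4T$. Make either of the following choices:

- **(a)** $J=\Big\lceil\log_2\Big(1+\dfrac{\log 2T}{\log(2/\delta)}\Big)\Big\rceil$, $\ \bar N=J(2T)^4$, $\ C=1$.
- **(b)** $J=\Big\lceil\dfrac{\log 2T}{\log r}\Big\rceil$, $\ \bar N=Jr^4$, $\ C=r$, where $r\ge2$ is any power of two.

There is an $N\le\bar N$ such that, for every central unit, some penalties and coefficients satisfying Assumptions 1 and 2 give
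$$\max_if_i(\hat\theta)\ge F(\hat\theta)\ge\frac{LR^2}{C\,T}\Big(\frac\delta{80}\Big)^{4J+5}.\tag{5}$$
These penalties arise from convex losses through either formula in (2).

The classical hard function charges a sequence for its squared increments, so a descent from $1$ to $0$ over $T$ coordinates costs only $1/T$. We instead charge total variation at several scales, so the cost of a descent depends only on the number of scales. This requires increments between distant coordinates, whose gradients would reveal those coordinates early. The channel will cancel these gradients.

*Proof.* **Step 1: construction.** Let $n$ be the power of two with $T<n\le2T$. Fix powers of two $1=n_0<n_1<\dots<n_H=n$, to be specified in Step 5, and put $r_l=n_l/n_{l-1}$. Set
$$A=40/\delta,\qquad K=2A^2,\qquad w_l=K^{-2l-2}.$$

The variables are $x_1,\dots,x_n$, and $x_0=1$ is fixed. The *intervals of level $l$* are $[0,n_l],[n_l,2n_l],\dots,[n-n_l,n]$. For $I=[j,j']$, write $\Delta_I=x_j-x_{j'}$.

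An interval $P$ of level $l\ge1$ splits into children $P_1,\dots,P_{r_l}$ of level $l-1$. Using the norm of Lemma 1 on $\mathbb R^{r_l}$, define
$$d_P=(\Delta_{P_c})_{c=1}^{r_l},\qquad\nu_P=\nu(d_P),\qquad\rho_P^2=\nu_P^2+K^2\sum_c\nu_{P_c}^2.$$
For intervals of level $0$, put $\nu_I=|\Delta_I|$. Increments telescope, so $|\Delta_I|\le\sqrt2\nu_I$ at every level. It follows that
$$\|d_P\|_1\le\sqrt2\,\rho_P,\qquad\|d_P\|\le\sqrt2\,\rho_P/K.\tag{6}$$

Let $\bar r=\max_lr_l$. We use the standard polynomial construction of four-wise independent signs. Evaluate each polynomial of degree at most three over the field with $\bar r$ elements at all field elements, and apply a balanced map to $\{\pm1\}$. This gives a list of $\bar r^4$ sign vectors $\sigma$. We write $\mathbb E$ for the average over the list.

There is one agent for each level $1\le l\le H$ and each entry $\sigma$ of the list, so $N=H\bar r^4$. Its function is
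$$\Phi_{l,\sigma}(x)=\frac{w_l}2\sum_{P\text{ of level }l}\big(\rho_P+A\,\sigma^Td_P\big)_+^2,\tag{7}$$
where only the first $r_l$ coordinates of $\sigma$ are used.

These functions are convex and nonnegative, and they vanish at $x=(1,\dots,1)$. If $x_n=0$, then $\Delta_{[0,n]}=1$, so $\rho_{[0,n]}\ge1/\sqrt2$. Jensen's inequality at level $H$ then gives
$$\frac1N\sum_{l,\sigma}\Phi_{l,\sigma}(x)\ge\frac{w_H}{4H}\qquad\text{whenever }x_n=0.\tag{8}$$

**Step 2: smoothness.** Let $\pi_j=\max\{r_l:n_{l-1}\text{ divides }j\}$, and use the Euclidean norm $\|x\|_\pi^2=\sum_j\pi_jx_j^2$. Treat $x_0$ as a variable for the moment.

The endpoints of intervals of level $l-1$ have $\pi_j\ge r_l$. Hence any family of distinct such intervals satisfies
$$r_l\sum_I\Delta_I^2\le4\sum_{j\text{ an endpoint}}\pi_jx_j^2.$$
By Lemma 1, both $\nu_P^2/2$ and $\sum_c\nu_{P_c}^2/2$ are therefore $4$-smooth. For children of level $0$, this uses only $\pi_j\ge1$. Thus $\rho_P$ is a seminorm and $\rho_P^2/2$ is $8K^2$-smooth.

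By (6), Lemma 2 applies with $a=\sqrt2A$. It shows that $\frac12(\rho_P+A\sigma^Td_P)_+^2$ is $128A^2K^2$-smooth in the variables indexed by $P$. Each index lies in at most two intervals of a given level. So $\Phi_{l,\sigma}$ has smoothness constant at most
$$256A^2K^2w_l=128K^3w_l\le1.$$
Fixing $x_0=1$ preserves this bound.

**Step 3: cancellation.** We prove the following claim.

> If $0\le k<n$ and $x_j=0$ for all $j>k$, then there are $\lambda_{l,\sigma}\in[1,1+\delta]$ such that $\sum_{l,\sigma}\lambda_{l,\sigma}\nabla\Phi_{l,\sigma}(x)$ is supported on the first $k+1$ coordinates.

Put $\omega_P=(1+A\sigma^Td_P/\rho_P)_+$, with $\omega_P=1$ if $\rho_P=0$. Lemma 2 gives
$$\nabla\Phi_{l,\sigma}=w_l\sum_P\omega_P\Big[\sum_c\big(q_c(d_P)+A\rho_P\sigma_c\big)\nabla\Delta_{P_c}+K^2\sum_c\nabla\big(\nu_{P_c}^2/2\big)\Big].\tag{9}$$

Call $[j,j']$ *past* if $j'\le k$, *future* if $j>k$, and *current* otherwise. Each level $l$ has exactly one current interval $P^l$. These intervals are nested, and $P^0=[k,k+1]$.

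Gradients attached to past intervals or to $P^0$ are supported on the first $k+1$ coordinates, so we discard them. On a future interval $x$ vanishes, and so do $d$, $\nu$, $\rho$ and $\nabla(\nu^2/2)$. In (9), this leaves only $P=P^l$. Its last sum contributes only through the child $P^{l-1}$, and only when $l\ge2$.

Write $\rho_l$ and $\omega_l$ for the quantities attached to $P^l$. Let $S_l$ index the children of $P^l$ that are not past. Let $q^l$ and $\sigma^l$ be the restrictions of $q(d_{P^l})$ and $\sigma$ to $S_l$. Future children have zero increment, so Lemma 1 shows that $q^l$ has at most one nonzero entry and
$$\|q^l\|\le\rho_l.\tag{10}$$

The remaining part of $\sum_l\mathbb E[\lambda_{l,\sigma}\nabla\Phi_{l,\sigma}]$ is a combination of the vectors $\nabla\Delta_{P^l_c}$ with $1\le l\le H$ and $c\in S_l$. Since $K^2w_{l+1}=w_l$, the coefficient vector at level $l$ is $w_l$ times
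$$\mathbb E\big[\lambda_{l,\sigma}\,\omega_l\,(q^l+A\rho_l\sigma^l)\big]+\mu_{l+1}q^l,\tag{11}$$
where $\mu_l=\mathbb E[\lambda_{l,\sigma}\omega_l]$ and $\mu_{H+1}=0$.

We make (11) vanish for $l=H,H-1,\dots,1$ in turn. If $\rho_l=0$, it already vanishes by (10), and we take $\lambda_{l,\sigma}=1$. Otherwise, (6) gives
$$\mathbb E(\omega_l-1)^2\le A^2\|d_{P^l}\|^2/\rho_l^2\le2A^2/K^2\le A^{-2}.$$
In both cases $\mathbb E\omega_l\le2$, so $0\le\mu_l\le4$ for every admissible choice of coefficients.

For $\rho_l>0$, define
$$Y=\omega_l\Big(\sigma^l+\frac{q^l}{A\rho_l}\Big),\qquad b=-\frac{\mu_{l+1}q^l}{A\rho_l}.$$
By the Cauchy–Schwarz inequality and (10),
$$\mathbb E|\xi^T(Y-\sigma^l)|\le\mathbb E\big[|\omega_l-1|\,|\xi^T\sigma^l|\big]+\frac{\mathbb E\omega_l}{A}\|\xi\|\le\frac3A\|\xi\|.$$
Moreover, $\|b\|\le4/A=\delta/4-6/A$. Lemma 3 supplies coefficients with $\mathbb E[\lambda_{l,\sigma}Y]=b$, which makes (11) zero. This choice does not affect (11) at higher levels, so the claim follows.

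**Step 4: arbitrary central units.** Let $M=\sum_{j=1}^n\pi_j$. For orthonormal $u_1,\dots,u_n\in\mathbb R^m$, define
$$x_j(\theta)=\frac{\sqrt M}{R\sqrt{\pi_j}}\,u_j^T\theta,\qquad f_{l,\sigma}(\theta)=\frac{LR^2}M\,\Phi_{l,\sigma}(x(\theta)).$$
These functions are $L$-smooth by Step 2. They vanish at $\theta^*=R\sum_j\sqrt{\pi_j/M}\,u_j$, which has norm $R$. So Assumption 1 holds.

We choose the $u_j$ while simulating the central unit, writing $\theta(T)=\hat\theta$. When $\theta(k)$ is produced, choose a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to $\theta(0),\dots,\theta(k)$. After time $T$, complete the orthonormal family with vectors orthogonal to all $\theta(k)$. This is possible because $m\ge n+T+1$.

Then $x_j(\theta(k))=0$ for $j>k$, whatever the later choices are. Take the coefficients at time $k$ from Step 3. These coefficients, all penalty values, and $s(k)$ depend only on $\theta(k)$ and $u_1,\dots,u_{k+1}$. The simulation is therefore well defined, and it coincides with the run on the final, fixed instance.

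Since $n>T$, we have $x_n(\hat\theta)=0$, and (8) gives
$$F(\hat\theta)\ge\frac{LR^2}{4HMK^{2H+2}}.\tag{12}$$

**Step 5: choice of scales.** We use
$$H^2K^{2H+2}\le(2K)^{2H+2}=(80/\delta)^{4H+4}.$$
In both cases below, $H$ is the first index with $n_H=n$, and $H\le J$.

For (a), let $B$ be the power of two in $[2/\delta,4/\delta)$, and put $n_l=\min\{B^{2^l-1},n\}$. Then $r_l\le Bn_{l-1}$ and $\bar r\le2T$. Hence
$$M\le\sum_lr_l\,\frac n{n_{l-1}}\le\frac{8HT}\delta.$$

For (b), put $n_l=\min\{r^l,n\}$. Then $\bar r\le r$ and $M\le2rT$.

Substituting either bound into (12) proves (5).

Finally, $g_i=f_i$ realizes the first formula in (2), and $g_i=\sqrt{2f_i}$ realizes the second. In both cases $\alpha^*=0$. The latter losses are convex, since by (7) they are Euclidean norms of vectors of nonnegative convex functions. ∎

The upper bound adapts the standard analysis of Nesterov's method. The idea of carrying its potential across objectives with a common minimizer appears in [13].

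**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$F(\hat\theta)\le LR^2\max\{32/T^2,\ 16\delta/T\}.$$
If the coefficients are constant in time, the choice $\gamma_k=1+k/8$ gives $F(\hat\theta)\le32LR^2/T^2$.

*Proof.* The function $F_k=\frac1N\sum_i\lambda_i(k)f_i$ is convex and $2L$-smooth, and $F\le F_k\le(1+\delta)F$. Let $\ell$ be its linearization at $\theta(k)$. Put $\tau=1/\gamma_k$ and $D_k=\|z(k)-\theta^*\|^2$. Smoothness gives
$$F_k(y(k+1))\le(1-\tau)\ell(y(k))+\tau\big[\ell(z(k+1))+L\tau\|z(k+1)-z(k)\|^2\big].$$
The point $z(k+1)$ minimizes the bracket over $\Theta$. By strong convexity, the bracket is at most $\ell(\theta^*)+L\tau(D_k-D_{k+1})$. Using $\ell\le F_k$ and $F_k(\theta^*)=0$, we obtain
$$\gamma_k^2F(y(k+1))\le(1+\delta)\gamma_k(\gamma_k-1)F(y(k))+L(D_k-D_{k+1}).$$

The coefficient of $F(y(k))$ is zero for $k=0$. For $k\ge1$, we have $\delta(\gamma_k-1)\le1/4$ and $\gamma_k^2-\gamma_{k-1}^2\le\gamma_k/4$. So the coefficient is at most $\gamma_k^2-\frac34\gamma_k\le\gamma_{k-1}^2-\frac12\gamma_{k-1}$. Summing over $k$ gives
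$$\sum_k\gamma_kF(y(k+1))\le2LR^2.$$
Since $\gamma_k\ge\frac{k+1}T\min\{T/8,1/(4\delta)\}$, convexity of $F$ proves the first bound.

For constant coefficients, repeat the argument with $F_0$ in place of $F$. The factor $1+\delta$ then does not occur. ∎

Let $\mathcal E(T,\delta)$ be the best worst-case value of $F(\hat\theta)/(LR^2)$ that a central unit can guarantee, with the supremum taken over $N$ and $m$.

**Corollary 1.**

1. For every $\delta\in(0,1]$,
$$\frac{(\delta/80)^9}{T\,(\log_24T)^{4\log_2(80/\delta)}}\le\mathcal E(T,\delta)\le\frac{32}T.$$
2. For a sequence $\delta_T\in(0,1]$, we have $\mathcal E(T,\delta_T)=T^{-1-o(1)}$ if and only if $\log(1/\delta_T)=o(\log T)$.

*Proof.* In Theorem 1(a), $J\le1+\log_2\log_24T$. Together with Theorem 2, this proves the first statement.

For the second, put $c=\log(2/\delta_T)/\log2T$. Since $80/\delta_T\le(2/\delta_T)^7$, Theorem 1(a) gives
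$$\mathcal E(T,\delta_T)\ge T^{-1}(2T)^{-7c\,(4\log_2(1+1/c)+9)}.$$
The last exponent tends to zero when $c$ does. Conversely, suppose that $\delta_T\le T^{-c_0}$ along a subsequence, for some $c_0\in(0,1]$. Along it, Theorem 2 gives $\mathcal E(T,\delta_T)\le32T^{-1-c_0}$. ∎

## V. EXAMPLE: COMPARISON WITH TDMA

Fix $\delta\in(0,1]$ and $\eta>0$. In Theorem 1(b), let $r$ be the smallest power of two with $r\ge(80/\delta)^{4/\eta}$. Then $N=O(\log T)$ and $(\delta/80)^{4(J-1)}\ge(2T)^{-\eta}$.

Give each scheme $T$ time slots, and charge only one slot for an over-the-air iteration. A TDMA iteration takes $N$ slots and, with a pilot symbol in each, delivers exact gradients. Theorems 1 and 2, together with (3), give the following bounds. The constants depend only on $\delta$ and $\eta$.

| Scheme | Worst-case $\max_if_i(\hat\theta)/(LR^2)$ |
|---|---|
| Over the air, constant unknown channel, with momentum | $O(\log T/T^2)$ |
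| TDMA, varying channel, with momentum | $O(\log^3T/T^2)$ |
| Over the air, varying channel, any central unit | $\Omega(T^{-1-\eta})$ |

The saving per iteration noted in [1] can therefore be outweighed by an almost quadratic increase in the number of iterations. Our constants are large, so this comparison is asymptotic and makes no prediction about the experiment in [1].

## VI. CONCLUSION

At the optimal level, channel coefficients do not affect the solution of the minmax problem, but arbitrarily small variations reduce the optimal convergence exponent for smooth penalties from $2$ to $1$. Disclosing the coefficients to the central unit after each iteration does not restore it.

For fixed $\delta$, a polylogarithmic gap remains between our bounds. The lower bound concerns deterministic central units and a worst-case coefficient sequence. That sequence is deterministic, so it satisfies the independence assumption of [1], but it is not identically distributed over time. The bound also assumes that the agents always transmit the gradients of fixed penalties. Some restriction of this kind is necessary, because unrestricted agents could use TDMA. Whether varying the broadcast level, or randomizing the central unit, restores acceleration uniformly in $N$ remains open.
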